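\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,times}
\usepackage[letterpaper,margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\def\qed{\rule{2mm}{2mm}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bPhi}{\overline{\Phi}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\md}{\mathrm{mdFWER}}

\begin{document}

\title{How Much Directional Error Control Follows from\\ Familywise Error Control?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $n$ two-sided hypotheses about correlated normal statistics are tested with strong control of the familywise error rate (FWER) at level $\alpha$, and that a sign is declared for every rejection. We determine, up to iterated logarithms, how large the mixed directional familywise error rate (mdFWER) can be. For every monotone procedure that ignores nonsignificant $p$-values, and every correlation matrix, the mdFWER exceeds $\alpha$ by at most a factor of order $\sqrt{\log n}\,\log\log n$. Conversely, there are such procedures for which the factor is $(\log n)^{1/2-o(1)}$. Hence the largest nominal level at which FWER control by itself guarantees a prescribed mdFWER is $(\log n)^{-1/2+o(1)}$. We also show that a procedure which controls the FWER under arbitrary dependence, at a level as small as desired, can have mdFWER arbitrarily close to one under a nonsingular normal distribution. Both counterexamples can be taken to be closed testing procedures.
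\end{abstract}

\section{Introduction}

An investigator who rejects $\theta=0$ in a two-sided test nearly always goes on to report the sign of $\theta$. A wrong report is a directional, or type 3, error. When many hypotheses are tested, the relevant error rate is the probability of at least one error of type 1 or type 3, called the mixed directional familywise error rate (mdFWER). Most multiple testing procedures are designed to control only the familywise error rate (FWER), which counts type 1 errors. How much protection against wrong signs comes with this guarantee is a question that goes back at least to Shaffer (1980).

Under independence the answer is favorable. Shaffer (1980) proved that the procedure of Holm (1979) controls the mdFWER under conditions on the marginal distributions that hold for the normal family, and she gave a Cauchy counterexample. Finner (1994) and Liu (1997) treated step-up procedures, and Finner (1999) covered a large class of closed testing procedures. Guo and Romano (2015) and Heller and Solari (2024) developed further directional methods. Under dependence, Westfall, Bretz and Tobias (2013) examined closed testing procedures analytically and by simulation. They found no excess of directional errors in typical applications, but did find one for nearly collinear regression functions.

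Our starting point is the work of Grandhi, Guo and Romano (2019) on the fixed sequence procedure, which tests ordered hypotheses at level $\alpha$ until the first acceptance. That procedure controls the FWER under any dependence. They showed that it need not control the mdFWER, and that the inflation is at most $(n+1)/2$. Their counterexample has normal marginals but is not jointly normal. They also proved that there is no inflation for two jointly normal statistics, or under certain positive dependence conditions. This contrast suggests a general principle: perhaps joint normality is enough to turn FWER control into mdFWER control, at least up to a constant factor, whatever the procedure.

In this paper we determine to what extent this principle holds. For monotone procedures that ignore nonsignificant $p$-values, it holds up to a factor of about $\sqrt{\log n}$, for every correlation matrix. This factor cannot be reduced, apart from powers of $\log\log n$. Moreover, no constant factor suffices even among procedures that, like the fixed sequence procedure, control the FWER under arbitrary dependence. We know of no earlier bound of this kind for general procedures under unrestricted normal dependence, and of no earlier normal example of a monotone procedure with unbounded inflation.

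We consider the hypotheses
\[
H_i:\theta_i=0\quad\text{vs.}\quad H_i':\theta_i\ne0,\qquad i=1,\ldots,n,
\]
where $T=(T_1,\ldots,T_n)\sim N(\theta,\Sigma)$, the mean $\theta$ ranges over $\RR^n$, and $\Sigma$ is a correlation matrix. Write $\Phi$ for the standard normal cdf, $\bPhi=1-\Phi$, and $c_\tau=\Phi^{-1}(1-\tau/2)$. The two-sided $p$-values are $P_i=2\bPhi(|T_i|)$. A \emph{procedure} is a Borel map $R$ assigning to each $t\in\RR^n$ the set $R(t)$ of indices of rejected hypotheses. For $i\in R(T)$, we declare that $\theta_i$ has the sign of $T_i$. Thus
\begin{align*}
\mathrm{FWER}&=\Pr(\theta_i=0\text{ for some }i\in R(T)),\\
\md&=\Pr(\theta_iT_i\le0\text{ for some }i\in R(T)).
\end{align*}
Throughout, $\alpha$ and $\tau$ lie in $(0,1)$.

Section 2 gives the general upper bound, and Section 3 shows that its order is unimprovable. Section 4 concerns procedures that are valid under arbitrary dependence. Section 5 concludes, and Section 6 contains the proofs.

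\section{A Bound on the mdFWER Under Arbitrary Correlation}

We make two assumptions on the procedure and none on $\Sigma$.

\begin{assumption}[Strong FWER Control]\label{a:fwer}
For the given matrix $\Sigma$, the FWER is at most $\alpha$ for every $\theta\in\RR^n$.
\end{assumption}

\begin{assumption}[$\tau$-Monotonicity]\label{a:mono}
We have $R(t)\subseteq R(t')$ whenever $|t_j'|\ge|t_j|$ for every $j$ such that $|t_j|\ge c_\tau$.
\end{assumption}

Assumption \ref{a:mono} says that decreasing a $p$-value never removes a rejection, and that the exact sizes of $p$-values above $\tau$ are irrelevant. It holds with $\tau=\alpha$ for the fixed sequence, fallback, Holm, Hochberg and Hommel procedures. It also holds for all closed weighted Bonferroni procedures, including graphical and gatekeeping procedures, and for step-down maximum tests. The procedure is allowed to depend on $\Sigma$.

\begin{theorem}\label{t:upper}
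Let $Z\sim N(0,\Sigma)$, and let $\lambda$ satisfy $\Pr(\max_j|Z_j|>\lambda)\le\alpha$; for example, $\lambda=\sqrt{2\log(n/\alpha)}$. Under Assumptions \ref{a:fwer} and \ref{a:mono}, for every $\theta\in\RR^n$,
\begin{equation}\label{e:upper}
\md\le\alpha\left\{1+\frac{4(1+\lambda)\log(3+3\lambda)}{c_\tau}\right\}.
\end{equation}
\end{theorem}

For $\tau=\alpha$, the inflation factor is thus essentially the ratio of the single-step critical value $\lambda$ to the unadjusted critical value $c_\alpha$.

The idea of the proof is to reveal the noise gradually. The conditional mean of $T_i$ then moves continuously from $\theta_i$ to $T_i$. If the sign of $T_i$ is wrong, this path crosses zero, and near the crossing time $H_i$ is almost a true null hypothesis in the conditional model. A type 3 error is therefore a type 1 error at an intermediate time. Assumption \ref{a:fwer} applies at each fixed time, and it remains to compute how long the path stays near zero.

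\begin{remark}\rm
Take $n=10^6$ and $\tau=\alpha=0.0016$. Then (\ref{e:upper}) gives $\md\le0.05$ for all procedures satisfying the two assumptions. For comparison, the factor $(n+1)/2$ of Grandhi et al.\ (2019), which concerns one procedure but does not need joint normality, calls for $\alpha\approx10^{-7}$. The constants in (\ref{e:upper}) are not optimized, and the bound is of little use for small $n$.
\end{remark}

\begin{remark}\rm
Suppose instead that $T_j=X_j/S_j$, where $X\sim N(\theta,\Sigma)$, and the positive vector $S$ is independent of $X$ and has a law free of $\theta$. This covers pooled and separate variance estimates. On the event $\{\min_jS_j\ge1/2\}$, a $\tau$-monotone procedure is monotone in $X$ with cutoff $c_\tau/2$. Carrying out the proof of Theorem \ref{t:upper} on this event gives (\ref{e:upper}) with $8$ in place of $4$ and the added term $\Pr(\min_jS_j<1/2)$.
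\end{remark}

\section{Unimprovability of the Bound}

Let $D(n,\alpha)$ be the supremum of the mdFWER over all nonsingular $\Sigma$, all $\theta$, and all procedures that satisfy Assumptions \ref{a:fwer} and \ref{a:mono} with $\tau=\alpha$. Put
\[
\Lambda=\frac{\sqrt{2\log(n/\alpha)}}{c_\alpha}\ge1.
\]
For $\alpha\le1/2$, Theorem \ref{t:upper} gives $D(n,\alpha)\le C\alpha\Lambda\log\log(3n/\alpha)$ with an absolute constant $C$. The next result shows that $\alpha\Lambda$ is the right quantity.

\begin{theorem}\label{t:lower}
There is an absolute constant $\kappa>0$ such that, for all $n\ge1$ and $0<\alpha\le1/2$,
\[
D(n,\alpha)\ge1-\exp\left\{-\frac{\kappa\,\alpha\Lambda}{\log^3(2\Lambda)}\right\}.
\]
In particular, $D(n,\alpha)\to1$ as $n\to\infty$ for each fixed $\alpha$.
\end{theorem}

Together, the two theorems identify the nominal level at which signs can be reported without any further knowledge of the procedure.

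\begin{corollary}\label{c:level}
Fix $\delta\in(0,1)$ and let $\alpha_n=\sup\{\alpha:D(n,\alpha)\le\delta\}$. There are positive constants $\kappa_\delta$ and $C_\delta$ such that, for all large $n$,
\[
\kappa_\delta\,\frac{(\log\log n)^{-1/2}}{\sqrt{\log n}}\le\alpha_n\le C_\delta\,\frac{(\log\log n)^{7/2}}{\sqrt{\log n}}.
\]
\end{corollary}

The procedure behind Theorem \ref{t:lower} resembles a fixed sequence procedure in that $H_i$ is rejected only if $T_i$ and the statistics on a list attached to $i$ are all significant. The required values follow the pattern produced by a large positive $T_i$ when all the means are slightly negative. We show that, whichever hypotheses are true, only a small fraction of all the patterns can be reproduced without a further unlikely event. Each hypothesis can therefore be given a critical value that Bonferroni's inequality would not permit.

\section{Procedures That Are Valid Under Arbitrary Dependence}

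The procedure in Theorem \ref{t:lower} is tailored to one correlation matrix. One might hope that the inflation is bounded for procedures with the following much stronger property, which the fixed sequence and Holm procedures have.

\begin{definition}\label{d:arb}
A procedure controls the FWER at level $\alpha$ under arbitrary dependence if $\Pr(R(T)\cap I\ne\emptyset)\le\alpha$ for every index set $I$ and every random vector $T$ whose $p$-values satisfy $\Pr(P_j\le u)\le u$ for all $j\in I$ and $u\in[0,1]$.
\end{definition}

For these procedures the upper bound needs no monotonicity.

\begin{proposition}\label{p:arb}
If a procedure controls the FWER at level $\alpha$ under arbitrary dependence, then (\ref{e:upper}) holds with $\tau=\alpha$ for every $\theta$ and $\Sigma$.
\end{proposition}

However, the dependence on $n$ cannot be removed.

\begin{theorem}\label{t:arb}
For any $\alpha,\delta\in(0,1)$ there exist $n$ and an $\alpha$-monotone procedure such that the following conclusions hold.
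\begin{itemize}
\item[(i)] The procedure controls the FWER at level $\alpha$ under arbitrary dependence.
\item[(ii)] Its mdFWER exceeds $\delta$ under $N(\theta,\Sigma)$, for some $\theta$ with positive coordinates and some nonsingular correlation matrix $\Sigma$.
\end{itemize}
\end{theorem}

The construction uses many groups of hypotheses, one for each member of a nested sequence of chi-squared tests. Directional errors accumulate over the groups. Type 1 errors do not, because no joint distribution with valid null $p$-values can give appreciable probability to false rejections in two different groups.

\begin{remark}\rm
The procedures in Theorems \ref{t:lower} and \ref{t:arb} can be replaced by closed testing procedures in the sense of Marcus, Peritz and Gabriel (1976). Let the local test of $\bigcap_{i\in I}H_i$ reject if $R$ rejects a member of $I$ when the statistics outside $I$ are made sufficiently large. Letting the means outside $I$ tend to infinity shows that this test has level $\alpha$; under Definition \ref{d:arb}, set those statistics equal to a large constant. The resulting closed procedure is $\alpha$-monotone and rejects everything that $R$ rejects. Thus the general results on closed testing under independence have no counterpart under unrestricted normal dependence, even up to a constant factor.
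\end{remark}

\section{Conclusions}

For correlated normal statistics, strong FWER control implies mdFWER control up to a factor of order $\sqrt{\log n}$, and in general no better, apart from iterated logarithms. A guarantee that is free of $n$ must therefore use more about a procedure than closure, monotonicity and validity under arbitrary dependence.

The counterexamples are purpose-built and need very large $n$. They do not show that any procedure in current use is liberal. Our upper and lower bounds differ by a power of $\log\log n$, and for the smaller class of Definition \ref{d:arb} we have proved that the inflation is unbounded without finding its rate. Finally, Assumption \ref{a:fwer} requires control for all $\theta\in\RR^n$, so Theorem \ref{t:upper} does not cover procedures that gain power from logical restrictions among the hypotheses.

\section{Proofs}

We write $\phi_s$ for the $N(0,s)$ density and $|x|$ for the Euclidean norm. The letter $C$ denotes an absolute constant that may change from line to line. For $x,h\ge0$ we use the standard bounds
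\begin{equation}\label{e:tails}
e^{-x^2-2}\le2\bPhi(x)\le e^{-x^2/2},\qquad
\bPhi(x+h)\le e^{-xh}\bPhi(x),\qquad
\frac{\bPhi(x)}{\phi_1(x)}\ge\frac1{1+x}.
\end{equation}

\subsection{The upper bound}

Put $c=c_\tau$. Let $Z'\sim N(0,\Sigma)$ be independent of $T$. For $0<s<1$ define
\[
Y_s=(1-s)\theta+sT+\sqrt{s(1-s)}\,Z',\qquad I_s=\{j:|Y_{s,j}|\le cs/2\}.
\]
A covariance calculation shows that
\begin{equation}\label{e:split}
T=Y_s+\sqrt{1-s}\,Z_s,\qquad Z_s\sim N(0,\Sigma)\text{ independent of }Y_s.
\end{equation}
This is the Gaussian decomposition familiar from stochastic localization (Eldan, 2013) and from randomized data splitting (Rasines and Young, 2023). Here it is only a device of proof.

\begin{lemma}\label{l:cond}
Under Assumptions \ref{a:fwer} and \ref{a:mono}, the following conclusions hold.
\begin{itemize}
\item[(i)] If $i\in R(t)$, then $|t_i|\ge c$.
\item[(ii)] $\Pr(R(T)\cap I_s\ne\emptyset)\le\alpha$ for every $s\in(0,1)$.
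\end{itemize}
\end{lemma}

\noindent{\sc Proof of Lemma \ref{l:cond}.}
(i) If $i\in R(t)$ and $|t_i|<c$, then $H_i$ is rejected whenever $|T_j|\ge|t_j|$ for all $j\ne i$. Taking $\theta_i=0$ and letting the other means tend to infinity contradicts Assumption \ref{a:fwer}.

(ii) Condition on $Y_s$ and put $\sigma=\sqrt{1-s}$. Let $\theta_j'=0$ for $j\in I_s$ and $\theta_j'=Y_{s,j}/\sigma$ otherwise. By (\ref{e:split}), $T'=\theta'+Z_s$ is conditionally $N(\theta',\Sigma)$. For $j\notin I_s$ we have $|T_j'|=|T_j|/\sigma\ge|T_j|$. For $j\in I_s$ with $|T_j|\ge c$,
\begin{equation}\label{e:dom}
\sigma|T_j'|\ge|T_j|-cs/2\ge(1-s/2)|T_j|\ge\sigma|T_j|.
\end{equation}
Hence $R(T)\subseteq R(T')$ by Assumption \ref{a:mono}. Now apply Assumption \ref{a:fwer} at $\theta'$. \qed

\medskip
The next identity gives the expected local time at zero of a Brownian bridge whose endpoints lie on opposite sides of zero. What matters is that it depends only on the distance between the endpoints.

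\begin{lemma}\label{l:local}
For $0\le x\le y$,
\[
\int_0^1\phi_{s(1-s)}(x-sy)\,ds=\frac{\bPhi(y)}{\phi_1(y)}.
\]
\end{lemma}

\noindent{\sc Proof of Lemma \ref{l:local}.}
The integrand equals $\phi_s(x)\phi_{1-s}(y-x)/\phi_1(y)$. For $x\ge0$, the Laplace transform of $s\mapsto\phi_s(x)$ at $p>0$ is $e^{-x\sqrt{2p}}/\sqrt{2p}$. The convolution of $s\mapsto\phi_s(x)$ and $s\mapsto\phi_s(y-x)$ therefore has transform $e^{-y\sqrt{2p}}/(2p)$. This is the transform of $s\mapsto\bPhi(y/\sqrt s)$. Both functions are continuous on $(0,\infty)$, so they agree at $s=1$. \qed

\medskip
\noindent{\sc Proof of Theorem \ref{t:upper}.}
Put $\ell=1+\lambda$ and $s_0=(3\ell)^{-2}$. Let $\mathcal E$ be the event that a type 1 or type 3 error occurs and $\max_j|T_j-\theta_j|\le\lambda$. Then $\md\le\alpha+\Pr(\mathcal E)$.

Fix a value of $T$ in $\mathcal E$ and an index $i\in R(T)$ with $\theta_iT_i\le0$. Put $x=|\theta_i|$ and $y=|T_i-\theta_i|=x+|T_i|$. By Lemma \ref{l:cond}(i), $x+c\le y\le\lambda$. Given $T$, either $Y_{s,i}$ or $-Y_{s,i}$ has the law $N(x-sy,s(1-s))$. Thus
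\[
\Pr(i\in I_s\mid T)=s\int_{-c/2}^{c/2}\phi_{s(1-s)}\bigl(x-s(y+v)\bigr)\,dv.
\]
We have $\phi_{s(1-s)}\le\{2\pi s(1-s)\}^{-1/2}$, and
\[
\int_0^{s_0}\frac{ds}{\sqrt{2\pi s(1-s)}}=\sqrt{2/\pi}\,\arcsin\sqrt{s_0}\le\frac{\sqrt{\pi/2}}{3\ell}\le\frac1{2\ell}.
\]
Since $y+v\ge x$ for $|v|\le c/2$, Lemma \ref{l:local}, (\ref{e:tails}) and Jensen's inequality give
\[
\int_{s_0}^1\Pr(i\in I_s\mid T)\frac{ds}s
\ge\int_{-c/2}^{c/2}\left(\frac1{1+y+v}-\frac1{2\ell}\right)dv
\ge\frac c{1+y}-\frac c{2\ell}\ge\frac c{2\ell}.
\]
Taking expectations and using Lemma \ref{l:cond}(ii), we obtain
\[
\frac c{2\ell}\Pr(\mathcal E)\le\int_{s_0}^1\Pr(R(T)\cap I_s\ne\emptyset)\frac{ds}s\le2\alpha\log(3\ell),
\]
which proves (\ref{e:upper}). \qed

\medskip
\noindent{\sc Proof of Proposition \ref{p:arb}.}
Fix $\tau\in(\alpha,1)$. It suffices to verify the two conclusions of Lemma \ref{l:cond} with $c=c_\tau$, and then let $\tau\downarrow\alpha$.

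If $i\in R(t)$ and $|t_i|<c$, consider the random vector equal to $t$ with probability $\tau$ and to $0$ otherwise. It has a valid $i$th $p$-value, which contradicts Definition \ref{d:arb}. This proves (i).

For (ii), condition on $Y_s$. By (\ref{e:dom}), $\Pr(P_j\le u\mid Y_s)\le u$ for $j\in I_s$ and $u\le\tau$. Suppose that $\{R(T)\cap I_s\ne\emptyset\}$ has conditional probability greater than $\alpha$. Using an independent randomization, choose a subevent with probability in $(\alpha,\tau]$, and replace $T$ by $0$ outside it. The new vector has valid $p$-values for all $j\in I_s$, which again contradicts Definition \ref{d:arb}. \qed

\subsection{The matching lower bound}

For a large integer $k$, put $a=\log k$, $b=4\sqrt a$ and $M=k^4$. Note that $2\bPhi(b)\le k^{-8}$. We first construct the correlation structure of one block of hypotheses.

\begin{lemma}\label{l:rigid}
For all large $k$ there are $v_1,\ldots,v_M\in\RR^k$ with the following properties, where $u_j=v_j/|v_j|$.
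\begin{itemize}
\item[(i)] $\sqrt k/2\le|v_j|\le2\sqrt k$ for all $j$, and $|\ip{u_i}{u_j}|\le1/2$ for $i\ne j$.
\item[(ii)] Let $J\subseteq\{1,\ldots,M\}$. Suppose that for each $i\in J$ there is $h_i\in\RR^k$ such that $|\ip{u_i}{h_i}|\le a/\sqrt k$ and every $v\in\{v_j:j\in J\}$ satisfies
\begin{equation}\label{e:sign}
\ip v{u_i}\ge1\Rightarrow\ip v{h_i}\le1,\qquad
\ip v{u_i}\le-1\Rightarrow\ip v{h_i}\ge1.
\end{equation}
Then $|J|\le CMa^{5/2}/\sqrt k$.
\end{itemize}
\end{lemma}

\noindent{\sc Proof of Lemma \ref{l:rigid}.}
Let $X,v_1,\ldots,v_M$ be independent standard normal vectors in $\RR^k$. Each inequality in (i) fails with probability exponentially small in $k$, so (i) holds with probability tending to one.

Put $N=\lceil10a\rceil$. Let $\mathcal C$ consist of all intersections of at most $2N$ sets, each a union of two open or closed half-spaces; the sets $\emptyset$ and $\RR^k$ count as half-spaces. This class cuts out at most $\Delta=(M+1)^{4N(k+1)}$ subsets of any $M$ points. The Vapnik--Chervonenkis inequality (Devroye, Gy\"orfi and Lugosi, 1996, Theorem 12.5) states that the empirical and true probabilities of some member of $\mathcal C$ differ by more than $\epsilon$ with probability at most $8\Delta e^{-M\epsilon^2/32}$. For $\epsilon=1/k$ this tends to zero. We may therefore fix vectors satisfying (i) and
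\begin{equation}\label{e:vc}
\left|M^{-1}\#\{j:v_j\in A\}-\Pr(X\in A)\right|\le1/k\quad\text{for all }A\in\mathcal C.
\end{equation}
In particular, for every $w\in\RR^k$, at most $2M/k$ indices satisfy $|\ip{v_j}w|>b|w|$.

Let $J$ be as in (ii). We may assume $|J|\ge M/\sqrt k$. Draw $N$ indices independently and uniformly from $J$. For two different draws $l,m$, the probability that $|\ip{v_m}{u_l}|>b$ or $|\ip{v_m}{h_l}|>b|h_l|$ is at most $4/\sqrt k$. Since $4N^2<\sqrt k$ for large $k$, there are $N$ indices in $J$, which we relabel $1,\ldots,N$, such that
\[
|\ip{u_m}{u_l}|\le2b/\sqrt k,\qquad|\ip{u_m}{h_l}|\le2b|h_l|/\sqrt k\qquad(l\ne m).
\]
For large $k$, the Gram matrix of $u_1,\ldots,u_N$ has all its eigenvalues in $[0.99,1.01]$.

Write $h_l=e_l+y_l$, with $e_l$ in the span of $u_1,\ldots,u_N$ and $y_l$ orthogonal to that span. Then
\[
|e_l|^2\le2\sum_{m=1}^N\ip{u_m}{h_l}^2\le\frac{Ca^2}k\bigl(1+|e_l|^2+|y_l|^2\bigr).
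\]
For large $k$ it follows that $b|e_l|\le\omega(1+|y_l|)$, where $\omega=Ca^{3/2}/\sqrt k\le1/4$. We claim that
\begin{equation}\label{e:anti}
\Pr\bigl(|\ip X{y_l}-1|\le\omega(1+|y_l|)\bigr)\le2\omega.
\end{equation}
If $|y_l|\ge1$, the interval in question has length at most $4\omega|y_l|$, and the density of $\ip X{y_l}$ is at most $1/(2|y_l|)$. If $|y_l|<1$, the interval has length at most $4\omega$ and lies in $[1/2,3/2]$, where every centered normal density is at most $2/\sqrt{2\pi e}<1/2$. This proves (\ref{e:anti}).

Let $A\in\mathcal C$ be the set of $v$ satisfying (\ref{e:sign}) for $i=1,\ldots,N$. Let $\varepsilon_l$ be the sign of $\ip X{y_l}-1$. Outside an event of probability at most $N(2\omega+k^{-8})$, we have $|\ip X{e_l}|\le b|e_l|<|\ip X{y_l}-1|$ for every $l$. Then $\ip X{h_l}-1$ is nonzero with sign $\varepsilon_l$, so $X\in A$ forces
\begin{equation}\label{e:orthant}
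\varepsilon_l\ip X{u_l}<1,\qquad l=1,\ldots,N.
\end{equation}
The vector $(\varepsilon_l)_l$ is independent of $(\ip X{u_l})_l$. By the eigenvalue bounds, the conditional density of $(\varepsilon_l\ip X{u_l})_l$ is at most $(1.01/0.99)^{N/2}$ times the density of $N$ independent $N(0,1.01)$ variables. Thus (\ref{e:orthant}) has probability at most $\{\sqrt{1.01/0.99}\,\Phi(1)\}^N\le0.9^N\le1/k$. Since $v_j\in A$ for all $j\in J$, (\ref{e:vc}) gives
\[
|J|/M\le N(2\omega+k^{-8})+2/k\le Ca^{5/2}/\sqrt k.\quad\qed
\]

\begin{lemma}\label{l:block}
There are absolute constants $k_0$ and $C_1\ge1$ with the following property. Let $k\ge k_0$, $c=c_\alpha$ and $L\ge4(b+c+2)\sqrt k$. Then there are a nonsingular $M\times M$ correlation matrix and an $\alpha$-monotone procedure such that
\[
\mathrm{FWER}\le f:=C_1M\bPhi(L)\,a^{5/2}/\sqrt k\quad\text{for all }\theta,
\]
whereas $\md\ge M\bPhi(L)/2$ for some $\theta$.
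\end{lemma}

\noindent{\sc Proof of Lemma \ref{l:block}.}
Take the vectors of Lemma \ref{l:rigid}, and let $X$ be standard normal in $\RR^k$. Put
\[
\eta_j=\frac{\sqrt k}{L|v_j|}\in(0,2/L],\qquad t_j(x)=\ip{u_j}x-\eta_j.
\]
Then $t(X)\sim N(-\eta,\Sigma_0)$, where $\Sigma_0=(\ip{u_i}{u_j})_{i,j}$. Define
\begin{align*}
G_i&=\{j:|\ip{v_j}{u_i}|\ge1\},\\
V_i&=\{x:|\ip{u_j}{x-\ip{u_i}xu_i}|\le b\text{ for all }j\},\\
E_i&=\{x\in V_i:L\le\ip{u_i}x\le L+1/L\}.
\end{align*}
Note that $i\in G_i$ and that $t(E_i)$ is a compact polytope. The set $V_i$ is symmetric. The event $\{X\in V_i\}$ is independent of $\ip{u_i}X$ and has probability at least $1-k^{-4}$.

For $j\in G_i$, let $\varepsilon_{ij}$ be the sign of $\ip{v_j}{u_i}$. Since $|\ip{u_j}{u_i}|\ge1/(2\sqrt k)$,
\begin{equation}\label{e:gate}
\varepsilon_{ij}\ip{u_j}x\ge\frac L{4\sqrt k}-b\ge c+2
\quad\text{if }j\in G_i,\ x\in V_i,\ \ip{u_i}x\ge L/2.
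\end{equation}

\medskip\noindent{\bf The procedure.}
For $\zeta\in[0,1]$, let $R_\zeta$ reject $H_i$ if there is $x\in E_i$ such that
\begin{equation}\label{e:rule}
|T_j|\ge|t_j(x)|-\zeta\quad\text{for all }j\in G_i.
\end{equation}
By (\ref{e:gate}), all these thresholds are at least $c$. Hence $R_\zeta$ is $\alpha$-monotone.

\medskip\noindent{\bf Type 3 errors.}
If $x\in E_i$ and $j\ne i$, then $\ip{u_j}x\le(L+1)/2+b<L$. So the $E_i$ are disjoint, and (\ref{e:tails}) gives
\begin{equation}\label{e:type3}
\Pr\Bigl(X\in\bigcup_iE_i\Bigr)\ge M(1-k^{-4})(1-e^{-1})\bPhi(L)>M\bPhi(L)/2.
\end{equation}
At every point within sup-norm distance $\zeta$ of $t(E_i)$, the procedure $R_\zeta$ rejects $H_i$ and declares $\theta_i>0$. This is an error when $\theta=-\eta$.

\medskip\noindent{\bf Type 1 errors.}
Let $I$ be the set of true null hypotheses. Let $F_\zeta(I)$ be the set of data vectors for which, for some $i\in I$ and $x\in E_i$, the inequalities (\ref{e:rule}) hold for all $j\in G_i\cap I$. This closed set contains the type 1 error region of $R_\zeta$ and involves only the coordinates in $I$. Under $\Sigma_0$ these coordinates are distributed as $(\ip{u_j}X)_{j\in I}$.

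Let $J$ be the set of $i\in I$ for which there is $h_i$ with $|\ip{u_i}{h_i}|\le a/\sqrt k$ such that (\ref{e:sign}) holds for all $v_j$, $j\in I$. This set is not random, and $|J|\le CMa^{5/2}/\sqrt k$ by Lemma \ref{l:rigid}.

Suppose that $F_0(I)$ occurs at $X=z$, with index $i$ and point $x\in E_i$. The inequality for $j=i$ gives $|\ip{u_i}z|\ge L-2/L$. We show that if also $z\in V_i$ and $|\ip{u_i}z|\le L+a/L$, then $i\in J$. Replacing $z$ by $-z$ if necessary, assume that $\ip{u_i}z>0$, and put $h_i=L(x-z)/\sqrt k$. Then $|\ip{u_i}{h_i}|\le a/\sqrt k$, as $a\ge3$. For $j\in G_i\cap I$, both $\ip{u_j}z$ and $t_j(x)$ have sign $\varepsilon_{ij}$, by (\ref{e:gate}). Hence the inequality $|\ip{u_j}z|\ge|t_j(x)|$ reads
\[
0\ge\varepsilon_{ij}\{t_j(x)-\ip{u_j}z\}=\varepsilon_{ij}\,\eta_j\{\ip{v_j}{h_i}-1\}.
\]
This is (\ref{e:sign}) for $v_j$. For $j\notin G_i$, (\ref{e:sign}) is vacuous. So $i\in J$.

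A union bound over $i$ now gives, under $\Sigma_0$,
\[
\Pr(F_0(I))\le2|J|\,\bPhi(L-2/L)+2M\bigl\{k^{-4}\bPhi(L-2/L)+\bPhi(L+a/L)\bigr\}<f
\]
for a suitable $C_1$. Here we used $\bPhi(L-2/L)\le C\bPhi(L)$ and $\bPhi(L+a/L)\le\bPhi(L)/k$.

\medskip\noindent{\bf A nonsingular matrix.}
By compactness, $F_\zeta(I)$ decreases to $F_0(I)$ as $\zeta\downarrow0$. Fix $\zeta>0$ such that $\Pr(F_\zeta(I))<f$ for each of the finitely many sets $I$. Now replace $\Sigma_0$ by $(1-\gamma)\Sigma_0+\gamma\,\mathrm{Id}$. As $\gamma\downarrow0$ the normal laws converge weakly. Apply the portmanteau theorem to the closed sets $F_\zeta(I)$ and, using (\ref{e:type3}), to the open sup-norm $\zeta$-neighborhood of $\bigcup_it(E_i)$. Both required bounds then hold for $R_\zeta$ when $\gamma$ is small. \qed

\medskip
\noindent{\sc Proof of Theorem \ref{t:lower}.}
Testing only $H_1$ shows that $D(n,\alpha)\ge\alpha$. By decreasing $\kappa$, we may therefore assume that $\Lambda$ exceeds any given absolute constant. Note that $c=c_\alpha>2/3$. Put
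\[
L=c\Lambda/2,\qquad k=\lfloor10^{-4}\Lambda^2/\log\Lambda\rfloor,
\]
so that $n=\alpha e^{2L^2}$. For large $\Lambda$ we have $b+c+2\le10c\sqrt{\log\Lambda}$, so Lemma \ref{l:block} applies. By (\ref{e:tails}), for large $\Lambda$ and uniformly in $c>2/3$,
\[
f\le M\bPhi(L)\le\Lambda^8e^{-c^2\Lambda^2/8}\le e^{-c^2-2}\le\alpha.
\]
Thus $B=\lfloor\alpha/f\rfloor$ is at least $\alpha/(2f)$. Also,
\[
BM\le\alpha\sqrt k/\bPhi(L)\le2\alpha Le^{L^2+2}\le n.
\]
Take $B$ independent copies of the block in Lemma \ref{l:block}, and apply its procedure to each. Add $n-BM$ independent statistics whose hypotheses are never rejected. The combined procedure is $\alpha$-monotone, and its FWER is at most $Bf\le\alpha$ for all $\theta$. For a suitable $\theta$, independence of the blocks gives
\[
1-\md\le\exp\{-BM\bPhi(L)/2\}\le\exp\left\{-\frac{\alpha\sqrt k}{4C_1a^{5/2}}\right\}.
\]
Finally, $\sqrt k/a^{5/2}$ is at least a constant multiple of $\Lambda/\log^3\Lambda$. \qed

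\medskip
\noindent{\sc Proof of Corollary \ref{c:level}.}
Both assumptions become weaker as $\tau=\alpha$ increases, so $D(n,\alpha)$ is nondecreasing in $\alpha$. At each of the two levels in the statement, $c_\alpha\sim\sqrt{\log\log n}$ and $\sqrt{2\log(n/\alpha)}\sim\sqrt{2\log n}$. At the smaller level, Theorem \ref{t:upper} gives $D\le C\kappa_\delta$ for large $n$. At the larger level, Theorem \ref{t:lower} gives $D\ge1-e^{-C_\delta/C}$ for large $n$. Choose $\kappa_\delta$ small and $C_\delta$ large. \qed

\subsection{The counterexample under arbitrary dependence}

For $|\rho|<1$, the Mehler kernel on $\RR^m$ is
\[
\mathcal M_\rho(x,y)=(1-\rho^2)^{-m/2}\exp\left\{\frac{2\rho\ip xy-\rho^2|x|^2-\rho^2|y|^2}{2(1-\rho^2)}\right\}.
\]
It has the expansion $\sum_h\rho^{\deg h}h(x)h(y)$, where $h$ runs over the orthonormal product Hermite polynomials. For finitely supported probability measures $\mu$ and $\nu$, let
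\[
S_\rho(\mu,\nu)=\log\iint\mathcal M_\rho(x,y)\,\mu(dx)\,\nu(dy).
\]
For $\rho>0$ we have $e^{S_\rho(\mu,\mu)}=\sum_h\rho^{\deg h}(\int h\,d\mu)^2$. A coordinate projection $\pi$ deletes terms from this sum, so
\begin{equation}\label{e:proj}
S_\rho(\pi\mu,\pi\mu)\le S_\rho(\mu,\mu).
\end{equation}

\begin{lemma}\label{l:mehler}
For $0<\rho<1$ and $\beta=\rho/(1-\rho)$,
\[
2S_{-\rho}(\mu,\nu)+(1+4\beta)\{S_\rho(\mu,\mu)+S_\rho(\nu,\nu)\}\ge0.
\]
\end{lemma}

The proof adapts to semiconvex functions the stochastic control argument that Chen (2023) used for convex functions. We need two facts about a standard Brownian motion $W$ in $\RR^m$ and $U=\int_0^1u_s\,ds$, where $u$ is adapted (Lehec, 2013, Proposition 1, Theorem 2 and Lemma 10). First, the relative entropy of the law of $W_1+U$ with respect to the standard normal law is at most $\frac12E\int_0^1|u_s|^2ds$. Second, every law with finite relative entropy is the law of $W_1+U$ for some $W$ and $u$ that attain equality. The second fact is due to F\"ollmer.

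\medskip
\noindent{\sc Proof of Lemma \ref{l:mehler}.}
Let $X$ be standard normal, and put $\psi_\mu(y)=\log\int\mathcal M_{\sqrt\rho}(x,y)\mu(dx)$. The Hermite expansion gives
\[
Ee^{\psi_\mu(X)}=1,\quad
\log Ee^{2\psi_\mu(X)}=S_\rho(\mu,\mu),\quad
\log Ee^{\psi_\mu(X)+\psi_\nu(-X)}=S_{-\rho}(\mu,\nu).
\]
By Jensen's inequality, $S_{-\rho}(\mu,\nu)\ge E\psi_\mu(X)+E\psi_\nu(X)$. Writing $\psi=\psi_\mu$ and $S=S_\rho(\mu,\mu)$, it is therefore enough to prove that $-2E\psi(X)\le(1+4\beta)S$.

The function $\psi(y)+\beta|y|^2/2$ is the logarithm of a finite sum of exponentials of affine functions, so it is convex and Lipschitz. Hence
\begin{equation}\label{e:semi}
\psi(y+2u)\ge2\psi(y+u)-\psi(y)-\beta|u|^2.
\end{equation}
Choose $W$ and $U$ attaining equality for the law with density $e^\psi$ relative to the standard normal law. Its relative entropy is $H=E\psi(W_1+U)$, and $E|U|^2\le2H$. The law of $W_1+qU$ has relative entropy at most $q^2H$. The Gibbs variational inequality thus gives
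\[
S\ge2E\psi(W_1+qU)-q^2H.
\]
With $q=1$ we get $S\ge H$. With $q=2$ and (\ref{e:semi}) we get
\[
S\ge2\{2H-E\psi(X)-2\beta H\}-4H\ge-2E\psi(X)-4\beta S.\quad\qed
\]

\medskip
\noindent{\sc Proof of Theorem \ref{t:arb}.}
Put $c=c_\alpha$ and $z=2\log(8/\alpha)$. For integers $K$ and $d$, let $d_g=2^gd$ for $g=1,\ldots,K$. Let $\pi_g$ project $\RR^{d_K}$ onto its first $d_g$ coordinates, and set
\[
Q_g(x)=\frac{|\pi_gx|^2-d_g}{\sqrt{d_g}}.
\]
Let $X$ be standard normal in $\RR^{d_K}$. As $d\to\infty$, the vector $(Q_g(X))_g$ converges in law to the first $K$ terms of a centered stationary Gaussian sequence with covariances $2\cdot2^{-|g-g'|/2}$. This sequence is ergodic, so it almost surely exceeds $z$ at some index. We can therefore fix $K$, and then $A$, such that the compact sets
\[
E_g=\{x:Q_g(x)\ge z,\ \max_{g'}|Q_{g'}(x)|\le A\}
\]
satisfy $\Pr(X\in\bigcup_gE_g)>\delta$ for all large $d$. Put
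\[
C_0=\log(6K/\alpha)+A/2+1,\qquad\Theta_g=(K+1-g)(4C_0+1)\,d_K^{1/4}.
\]
From now on only $d$ varies. Each $o(1)$ below is bounded by a quantity that depends only on $d$ and the constants just fixed.

\medskip\noindent{\bf The procedure.}
Let $\mathcal X_g\subseteq E_g$ be a finite $(1/d)$-net of $E_g$. There is one hypothesis for each pair $i=(g,\xi)$ with $\xi\in\mathcal X_g$. For this pair, define
\[
t_i(x)=\frac{\Theta_g-\ip{\pi_g\xi}{\pi_gx}}{|\pi_g\xi|}.
\]
The procedure rejects $H_i$ if
\begin{equation}\label{e:rule2}
|T_j|\ge|t_j(\xi)|-2/d\quad\text{for every $j$ such that }|t_j(\xi)|\ge c+2/d.
\end{equation}
All the thresholds are at least $c$, so the procedure is $\alpha$-monotone.

\medskip\noindent{\bf Proof of (ii).}
The vector $t(X)$ is normal with unit variances and positive means. Let $x\in E_g$, choose $\xi\in\mathcal X_g$ within $1/d$ of $x$, and put $i=(g,\xi)$. Each $t_j$ is $1$-Lipschitz. So every $T$ within sup-norm distance $1/d$ of $t(x)$ satisfies (\ref{e:rule2}) and, for large $d$,
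\[
T_i\le\Theta_g/|\pi_g\xi|-|\pi_g\xi|+2/d<0.
\]
Thus a type 3 error occurs throughout an open set that has probability greater than $\delta$ under the law of $t(X)$. This remains true when the correlation matrix is mixed with a sufficiently small multiple of the identity, which makes it nonsingular.

\medskip\noindent{\bf Proof of (i).}
Let $I$ and $T$ be as in Definition \ref{d:arb}. When $R(T)\cap I\ne\emptyset$, select its first element in some fixed order. Let $m_g$ be the probability that an element is selected and has the form $(g,\xi)$. If $m_g>0$, let $\mu_g$ be the conditional law of $\xi$ given this event. We must show that $\sum_gm_g\le\alpha$.

Fix $g,g'$ with $m_g,m_{g'}>0$, and let $d_K^{-1/4}\le\rho\le d_g^{-1/4}$. Put $r=\rho/(1-\rho^2)$ and $q=\rho^2\sqrt{d_g}\in(0,1]$. Take $\xi'$ in the support of $\mu_g$, so that $j=(g,\xi')\in I$. Put $y=\pi_g\xi'$ and $s=r|y|$; then $s$ is of exact order $d^{1/4}$. By (\ref{e:rule2}), the selected $\xi$ always satisfies $|t_j(\xi)|\le\max(|T_j|,c)+2/d$. Since $P_j$ is a valid $p$-value, $Ee^{s|T_j|}\le2e^{s^2/2}$. Therefore, for large $d$,
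\begin{equation}\label{e:mgf}
m_{g'}\int e^{s|t_j(\xi)|}\mu_{g'}(d\xi)\le e^{2s/d}\bigl(2e^{s^2/2}+e^{sc}\bigr)\le3e^{s^2/2}.
\end{equation}
With $x=\pi_g\xi$ we have $st_j(\xi)=r(\Theta_g-\ip xy)$. Hence
\[
\mathcal M_{\pm\rho}(x,y)=\exp\{\pm r\Theta_g\mp st_j(\xi)-s^2/2-w\},
\]
where
\[
w=\frac{d_g}2\log(1-\rho^2)+\frac{\rho^2|x|^2}{2(1-\rho^2)}-\frac{\rho^4|y|^2}{2(1-\rho^2)^2}
=\frac{qQ_g(\xi)}2-\frac{q^2}4+o(1).
\]
The last step uses $|Q_g(\xi)|\le A$ and $|Q_g(\xi')|\le A$. Integrate over $\xi$ using (\ref{e:mgf}), and then over $\xi'$. This gives
\begin{equation}\label{e:key}
S_{\pm\rho}(\pi_g\mu_g,\pi_g\mu_{g'})\le\log\frac3{m_{g'}}\pm r\Theta_g-\frac q2\min_{E_{g'}}Q_g+\frac{q^2}4+o(1).
\end{equation}
In both steps below, $r\Theta_g=O(1)$ and $\beta=\rho/(1-\rho)=o(1)$.

\medskip\noindent{\it Step 1: every $m_g$ is at most $\alpha/2$.}
Take $g'=g$ and $\rho=d_g^{-1/4}$, so that $q=1$. Put $\Gamma=\log(3/m_g)-z/2+1/4$. By (\ref{e:key}),
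\[
S_{\pm\rho}(\pi_g\mu_g,\pi_g\mu_g)\le\Gamma\pm r\Theta_g+o(1).
\]
Lemma \ref{l:mehler} with $\mu=\nu=\pi_g\mu_g$ yields $(2+4\beta)\Gamma+4\beta r\Theta_g+o(1)\ge0$. Hence $\Gamma\ge-o(1)$. Since $3e^{1/4}<4$, we get $m_g\le4e^{-z/2}=\alpha/2$ for large $d$.

\medskip\noindent{\it Step 2: at most one $m_g$ exceeds $\alpha/(2K)$.}
Suppose that $m_g$ and $m_{g'}$ both do, with $g<g'$. Take $\rho=d_K^{-1/4}$, $\mu=\pi_g\mu_g$ and $\nu=\pi_g\mu_{g'}$. Apply (\ref{e:key}) to the pairs $(g,g')$, $(g,g)$ and $(g',g')$, using (\ref{e:proj}) for the last. For large $d$,
\[
S_{-\rho}(\mu,\nu)\le C_0-r\Theta_g,\qquad
S_\rho(\mu,\mu)\le C_0+r\Theta_g,\qquad
S_\rho(\nu,\nu)\le C_0+r\Theta_{g'}.
\]
Lemma \ref{l:mehler} now gives
\[
0\le4C_0-r(\Theta_g-\Theta_{g'})+o(1)\le-1+o(1),
\]
which is false for large $d$.

\medskip
How large $d$ must be does not depend on $I$ or on the law of $T$. Combining the two steps gives $\sum_gm_g\le\alpha/2+(K-1)\alpha/(2K)<\alpha$. \qed

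\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt\parsep=0pt}\small
\item Chen, W.-K. (2023). A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv:2311.08351.
\item Devroye, L., Gy\"orfi, L. and Lugosi, G. (1996). {\it A Probabilistic Theory of Pattern Recognition}. Springer, New York.
\item Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. {\it Geom. Funct. Anal.} {\bf 23}, 532--569.
\item Finner, H. (1994). Testing multiple hypotheses: general theory, specific problems, and relationships to other multiple decision procedures. Habilitationsschrift, Universit\"at Trier.
\item Finner, H. (1999). Stepwise multiple test procedures and control of directional errors. {\it Ann. Statist.} {\bf 27}, 274--289.
\item Grandhi, A., Guo, W. and Romano, J. P. (2019). Control of directional errors in fixed sequence multiple testing. {\it Statist. Sinica} {\bf 29}, 1047--1064. arXiv:1602.02345.
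\item Guo, W. and Romano, J. P. (2015). On stepwise control of directional errors under independence and some dependence. {\it J. Statist. Plann. Inference} {\bf 163}, 21--33.
\item Heller, R. and Solari, A. (2024). Simultaneous directional inference. {\it J. R. Stat. Soc. Ser. B} {\bf 86}, 650--670.
\item Holm, S. (1979). A simple sequentially rejective multiple test procedure. {\it Scand. J. Statist.} {\bf 6}, 65--70.
\item Lehec, J. (2013). Representation formula for the entropy and functional inequalities. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 49}, 885--899. Results are numbered as in arXiv:1006.3028.
\item Liu, W. (1997). Control of directional errors with step-up multiple tests. {\it Statist. Probab. Lett.} {\bf 31}, 239--242.
\item Marcus, R., Peritz, E. and Gabriel, K. R. (1976). On closed testing procedures with special reference to ordered analysis of variance. {\it Biometrika} {\bf 63}, 655--660.
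\item Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. {\it Biometrika} {\bf 110}, 597--614.
\item Shaffer, J. P. (1980). Control of directional errors with stagewise multiple test procedures. {\it Ann. Statist.} {\bf 8}, 1342--1347.
\item Westfall, P. H., Bretz, F. and Tobias, R. D. (2013). Directional error rates of closed testing procedures. {\it Stat. Biopharm. Res.} {\bf 5}, 345--355.
\end{list}

\end{document}
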